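# AN EXACT CRITERION FOR ALMOST SURE CONVERGENCE IN CLASSES OF SLOWLY CHANGING SYMMETRIC ONE- AND MULTI-SAMPLE STATISTICS

Claude

*Autonomous unpublished manuscript*

> Let $S_{n_1,\dots,n_k}$ be statistics of $k$ independent i.i.d. samples, symmetric within each sample. Suppose that the change caused by one additional observation is stochastically dominated by a random variable which may depend on the dyadic block of the total sample size $n$. For arbitrary dominating variables and norming constants on these blocks, we give a necessary and sufficient condition for all such statistics, centered at their medians, to obey the strong law along all sequences of sample sizes, monotone or not, with positive limiting proportions. For $k\ge2$, norming by $n$ and a single dominating variable $D$, the condition becomes an integral test. It is implied by $E[D^k(\log^+D)^k]<\infty$, and no smaller power of the logarithm suffices.

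*AMS 2020 subject classifications.* Primary 60F15; secondary 60E15, 62G20.

*Key words and phrases.* Strong law, symmetric statistics, add-one cost, stochastic domination, maximal inequality.

## 1. Introduction.

Henze and Voigt [(1992), Theorem 2.3] deduced from the inequality of Efron and Stein (1981) that, for a symmetric statistic $S_{\mathbf n}$ of $k$ samples of total size $n$, a limit of $E[S_{\mathbf n}]/n$ is also an almost sure limit of $S_{\mathbf n}/n$. They assume positive limiting sample proportions, boundedness of $S_{\mathbf n}/n$, and an almost sure bound, of order at most $n^{1/4}$, on the increment caused by one more observation.

Weaker hypotheses are known to suffice. The inequality of McDiarmid (1989) permits increments bounded by $o(\sqrt{n/\log n})$. Penrose [(2007), Theorem 2.2] treats stabilizing functionals whose increments are $O(n^\beta)$, $\beta\ge1$, and have bounded moments of some order above $2(\beta+1)$; he also indicates a multi-sample version. The moment inequalities of Boucheron, Bousquet, Lugosi and Massart (2005), with a union bound, cover increments bounded in $L^p$ for some $p>2k$. For a fixed sample size, Kutin (2002), Combes (2015) and Warnke (2016) allow exceptional sets, while Mollenhauer and Fiedler (2025) and Eshima, Esposito and Paudice (2026) allow heavy tails under uniform bounds on conditional moments.

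These results give sufficient conditions. Here we determine, for every $k\ge1$, exactly which tail bounds on the increments force the strong law (Theorem 2.4). The bounds are unconditional, and they may vary arbitrarily from one dyadic block of sample sizes to the next. For instance, let $k\ge2$, let the norming be $n$, and let the increments be stochastically dominated by $n^\gamma D$. The exact condition is then

$$\int_1^\infty\Big(\int_x^\infty P(D>y)^{1/k}\,dy\Big)^k\frac{dx}{x}<\infty\qquad\text{if }\gamma=0,$$

$$E\big[D^p(\log(e+D))^{-(p-k)/2}\big]<\infty,\quad p=\frac{k}{1-2\gamma},\qquad\text{if }0<\gamma<\tfrac12 .$$

Necessity always refers to the class of all statistics obeying the given bound. As in the theorem of Henze and Voigt, the sample sizes need not increase monotonically, and our counterexamples for $k\ge2$ use this freedom.

For sufficiency we keep their scheme of concentration on a grid followed by interpolation. The auxiliary concentration bound rests on the martingale and entropy methods [see Boucheron, Lugosi and Massart (2013)]. The interpolation uses a lattice form of the $L^{k,1}$ embedding of Stein (1981); the same space occurs in the ergodic theorem of Boivin and Derriennic (1991). Three constructions then show that the scheme loses nothing. We shall need two classical facts.

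**LEMMA 1.1** [Hoeffding (1963), Azuma (1967)]. *If $M$ is a sum of $n$ martingale differences bounded in absolute value by $d$, then $P(|M|\ge x)\le2\exp(-x^2/(2nd^2))$ for $x>0$.*

**LEMMA 1.2** [a consequence of the Berry–Esseen theorem; Feller (1971), Section XVI.5]. *If $W$ is a nondegenerate sum of centered i.i.d. variables bounded in absolute value by $g$, then $P(|W|\le x)\le C(x+g)/\sqrt{\operatorname{Var}W}$ for $x\ge0$, with $C$ absolute.*

## 2. Main result.

Let $(X_j^{(i)})_{j\ge1}$, $i=1,\dots,k$, be independent i.i.d. sequences in arbitrary measurable spaces. For $\mathbf n=(n_1,\dots,n_k)\in\mathbf N^k$, let $S_{\mathbf n}$ be a real measurable function of the $X_j^{(i)}$, $j\le n_i$, symmetric within each sample, and let $m_{\mathbf n}$ be a median of $S_{\mathbf n}$. Put $n=n_1+\dots+n_k$. A sequence $\mathbf n(j)$ is *admissible* if $n(j)\to\infty$ and $n_i(j)/n(j)\to\tau_i>0$ for each $i$.

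The letter $N$ always denotes a power of 2, also in sums. We write $e_i$ for the unit vectors and $|t|$ for the maximum norm on $\mathbf Z^k$. In this section $c,C$ are positive constants depending only on $k$, whose values may change.

For each $N$ let $D_N\ge0$ be a finite random variable with tail $G_N(x)=P(D_N>x)$. Our assumption on the statistics is

$$P(|S_{\mathbf n+e_i}-S_{\mathbf n}|>x)\le G_N(x),\qquad x\ge0,\quad N\le n<2N,\quad i=1,\dots,k.\tag{2.1}$$

For a variable $D\ge0$ with tail $G$, let $Q(u)=\inf\{x\ge0:G(x)\le u\}$, $u>0$. Then $Q$ is nonincreasing, $Q(u)=0$ for $u\ge1$, and

$$Q(u)>x\iff G(x)>u\qquad(x\ge0).\tag{2.2}$$

In particular, $Q(U)$ has the law of $D$ if $U$ is uniform on $(0,1)$. For an integer $R\ge1$, $0<q<1$ and $L=\log(1/q)$, define

$$T(R,q)=\sum_{r=1}^RQ\big(q(r/R)^k\big),$$

$$H(N,q)=Q(q/N)+\Big(\frac1L\sum_{l=1}^NQ(ql/N)^2\Big)^{1/2}+\sqrt{\frac NL}\,\sum_{s\ge0}Q(2^sq).$$

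Here $H$ measures the deviation at one sample size, and $T$ the oscillation over a cube of sample sizes of side $R$, both at probability level $q$. We write $Q_N,T_N,H_N$ when $D=D_N$.

If $F$ is a function of independent variables $Y_1,\dots,Y_n$, then $F^{(i)}$ denotes its value after $Y_i$ has been replaced by an independent copy $Y_i'$.

**LEMMA 2.1.** *There is an absolute $q_0>0$ with the following property. Let $n\le2N$ and $e^{-N}\le q\le q_0$. Suppose that $\Delta_i=F-F^{(i)}$ satisfies $P(|\Delta_i|>x)\le2G(x)$ for all $i$ and $x\ge0$. If $m$ is a median of $F$, then*

$$P(|F-m|>CH(N,q))\le Cq.\tag{2.3}$$

*If $F$ is integrable, then also*

$$|EF-m|\le CH(N,q)+CN\int_0^{1/N}Q(u)\,du.\tag{2.4}$$

PROOF. Assume $m=0$. It suffices to prove the bounds with any number $H>H(N,q)$ in place of $H(N,q)$. We have $NG(H)\le q$ and

$$N\int_0^q\min(Q,H)^2\le qH^2+q\sum_{l=1}^NQ(ql/N)^2\le2qLH^2 .$$

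Since $Q$ is nonincreasing, it follows that

$$\sum_iP(|\Delta_i|>H)\le4q,\qquad \sum_iE\big[\min(|\Delta_i|,H)^2;\,|\Delta_i|>Q(u)\big]\le8uLH^2\quad(u\ge q).\tag{2.5}$$

At least $L/2$ indices $s\ge0$ satisfy $2^sq\le\sqrt q$. Hence $d:=Q(\sqrt q)\le2H/\sqrt{NL}$.

*Step 1: a preliminary bound.* Let $\mathcal F_i=\sigma(Y_1,\dots,Y_i)$, let $\hat F$ be $F$ truncated at $\pm16H$, and put $\hat\Delta_i=\hat F-\hat F^{(i)}$. Then

$$\hat F-E\hat F=\sum_iE[\hat\Delta_i\mathbf 1\{|\Delta_i|\le d\}\mid\mathcal F_i]+\sum_iE[\hat\Delta_i\mathbf 1\{|\Delta_i|>d\}\mid\mathcal F_i].$$

Interchanging $Y_i$ and $Y_i'$ shows that both sums consist of martingale differences. By Lemma 1.1, the first has modulus at least $4H$ with probability at most $2q$. For the second this probability is at most $CL\sqrt q$, by Chebyshev's inequality, (2.5) and $|\hat\Delta_i|\le32\min(|\Delta_i|,H)$. For small $q_0$ the total is at most $q^{1/3}<1/2$. As $0$ is a median of $\hat F$, we get $|E\hat F|<8H$ and

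$$P(|F|\ge16H)\le q^{1/3}.\tag{2.6}$$

If $F$ is integrable, decompose $F-EF$ in the same way, according as $|\Delta_i|$ lies in $[0,d]$, $(d,H]$ or $(H,\infty)$. This gives

$$E|F-EF|\le\sqrt{2N}\,d+(8L\sqrt q)^{1/2}H+4N\int_0^{q/N}Q .$$

Since $|EF-m|\le2E|F-EF|$, (2.4) follows.

*Step 2: a test function.* For $s\ge0$ put

$$w_s=20\sqrt{N/L}\,Q(2^sq)+2^{-s}H,\qquad x_s=\sum_{j\ge s}w_j .$$

The $w_s$ decrease, and $x_0\le22H$. Let $\varphi=0$ on $(-\infty,0]$, $\varphi=1$ on $[x_0,\infty)$ and $\varphi(x_s)=4^{-s}$, with $\log\varphi$ linear on each $[x_{s+1},x_s]$. We claim that

$$(\varphi(x)-\varphi(y))^2\le\kappa\min(\varphi(x),\varphi(y))^2+\chi(|x-y|),\tag{2.7}$$

where

$$\kappa=\frac{9L}{400N},\qquad\chi(z)=144\min(z/H,1)^2\sum_{s\ge1}4^{-s}\mathbf 1\{z>Q(2^sq)\}.$$

We may assume $x>0$ and $z=x-y>0$. Let $s\ge1$ be least with $x>x_s$, so that $\varphi(x)\le4^{1-s}$. If $z\le w_s$, then $y>x_{s+1}$, and therefore

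$$\varphi(x)-\varphi(y)\le(4^{z/w_s}-1)\varphi(y)\le3(z/w_s)\varphi(y).$$

This proves (2.7) when $z\le Q(2^sq)$, because then $z/w_s\le\sqrt{L/N}/20\le1$. In every case it yields

$$\varphi(x)-\varphi(y)\le3\cdot4^{1-s}\min(z/w_s,1)\le12\cdot2^{-s}\min(z/H,1),$$

which proves (2.7) when $z>Q(2^sq)$. Note that $\sum_iE\chi(|\Delta_i|)\le CLq$ by (2.5).

*Step 3: an entropy estimate.* Put

$$\alpha=\varphi(F-17H-x_0)^2,\qquad\beta=\max\{\varphi(F-16H)^2,q\},$$

and let $\alpha_i,\beta_i$ be their conditional expectations given $\mathcal F_i$. We have $\beta=1$ on $\{\alpha>0\}$, and $E\beta\le q^{1/3}+q\le q^{1/4}$ by (2.6). Thus

$$\frac L4E\alpha\le E\Big[\alpha\log\frac{\beta}{E\beta}\Big]=\sum_{i=1}^nE\Big[\alpha_i\log\frac{\beta_i}{\beta_{i-1}}\Big].\tag{2.8}$$

Fix $i$. Write $A=\alpha_i$, $B=\beta_i$, $\bar B=\beta_{i-1}$ and $\tilde A=\min(A,\bar B)$. A prime indicates that $Y_i$ is replaced by $Y_i'$.

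By construction, $\alpha\le\beta^{(i)}+\mathbf 1\{|\Delta_i|>H\}$. Conditioning on $\mathcal F_i$ gives $A-\tilde A\le P(|\Delta_i|>H\mid\mathcal F_i)$. Since $B/\bar B\le1/q$,

$$E[(A-\tilde A)\log(B/\bar B)]\le L\,P(|\Delta_i|>H).\tag{2.9}$$

Let $\Gamma=E[\chi(|\Delta_i|)\mid\mathcal F_i,Y_i']$. By (2.7) and the conditional triangle inequality in $L^2$,

$$(\sqrt A-\sqrt{A'})^2\le\kappa A+\Gamma,\qquad(\sqrt B-\sqrt{B'})^2\le\kappa B'+\Gamma .$$

Write $E_*$ for expectation given $\mathcal F_{i-1}$. We use $\log x\le2(\sqrt x-1)$, $E_*\sqrt B\le\bar B^{1/2}$ and $|\tilde A-\tilde A'|\le|\sqrt A-\sqrt{A'}|\,(2\tilde A+2\tilde A')^{1/2}$ to obtain

$$\begin{aligned}E_*[\tilde A\log(B/\bar B)]&\le\bar B^{-1/2}E_*[(\tilde A-\tilde A')(\sqrt B-\sqrt{B'})]\\&\le\tfrac12E_*[(\sqrt A-\sqrt{A'})^2]+2E_*[(\tilde A/\bar B)(\sqrt B-\sqrt{B'})^2]\\&\le\tfrac52E_*[\kappa A+\Gamma].\end{aligned}$$

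The last line holds because $\tilde A\le\bar B$, and because $B'$ is conditionally independent of $\tilde A$ with conditional mean $\bar B$.

Inserting this and (2.9) into (2.8), we get $\frac L4E\alpha\le5N\kappa E\alpha+CLq$. As $5N\kappa<L/8$, it follows that $E\alpha\le Cq$. Finally, $\alpha=1$ on $\{F\ge61H\}$. The same argument for $-F$ completes the proof. □

**LEMMA 2.2.** *Let $B\subset\mathbf Z^k$ be a cube of $M^k$ points, where $M\le R$ is a power of 2. Let $f(t)$, $t\in B$, be random variables with $P(|f(t)-f(t')|>x)\le2G(x)$ for all $x\ge0$ and all lattice neighbors $t,t'$. Then, for $0<q<1$,*

$$P\big(\max_Bf-\min_Bf>CT(R,q)\big)\le Cq .$$

PROOF. Let $\nu(x)$ be the number of edges of $B$ along which $f$ changes by more than $x$. We first show that

$$\max_Bf-\min_Bf\le C\int_0^\infty\nu(x)^{1/k}dx.\tag{2.10}$$

This is clear for $k=1$. For $k\ge2$, fix $f$ and $t$, and let $\{t\}=B_0\subset B_1\subset\dots\subset B$ be the dyadic subcubes containing $t$. Choose independent uniform points $z_s\in B_s$. Join $z_{s-1}$ to $z_s$ by the lattice path which adjusts the coordinates in order.

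This path has at most $k2^s$ edges. It uses a given edge with probability at most $2^{-(s-1)(k-1)}$, since this prescribes $k-1$ coordinates of its endpoints. Hence the expected total number of passages through a given set of $\nu$ edges is at most

$$\sum_{s\ge1}\min\big(k2^s,\nu2^{-(s-1)(k-1)}\big)\le C\nu^{1/k}.$$

So $f(t)$ differs from the average of $f$ over $B$ by at most $C\int\nu^{1/k}$, which proves (2.10).

Put $x_1=Q(q)$, $x_2=Q(qR^{-k})$ and $y(x)=R(G(x)/q)^{1/k}$. We have $\nu\le kR^k$ and $E\nu(x)\le2kq\,y(x)^k$. In particular, $P(\nu(x_2)>0)\le2kq$. By Minkowski's inequality in $L^k$ and Markov's inequality, $\int_{x_1}^{x_2}\nu^{1/k}\le C\int_{x_1}^{x_2}y$ outside an event of probability at most $q$. Thus, with probability at least $1-(2k+1)q$,

$$\int_0^\infty\nu(x)^{1/k}dx\le C\int_0^{x_2}\min(R,y(x))\,dx .$$

On the other hand, (2.2) gives

$$T(R,q)=\int_0^\infty\#\{1\le r\le R:r<y(x)\}\,dx.\tag{2.11}$$

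For $x<x_2$ we have $y(x)>1$, so this integrand is at least $\min(R,y(x))/2$. □

The next lemma is the converse. It says that the two bounds, combined with the best mesh $R$, are attained.

**LEMMA 2.3.** *There are $\pi_0>0$ and $N_0$, depending only on $k$, with the following property. Let $N\ge N_0$ and $1/N\le\pi\le\pi_0$. Put $u_r=\pi(r/N)^k$ and*

$$h=\min_{1\le R\le N}\{T(R,u_R)+H(N,u_R)\}.\tag{2.12}$$

*Then there are finitely valued i.i.d. variables $Y_1,\dots,Y_N$ and symmetric functions $f(t)=f(t;Y_1,\dots,Y_N)\ge0$, $t\in\mathbf Z^k$, such that:*

(i) *$f(t)\equiv0$ for $|t|>CN$, and $P(f(t)\ne0)\le C\sqrt\pi$ for all $t$;*

(ii) *for $x\ge0$, each of $|f(t+e_i)-f(t)|$ and $|f(t)-f^{(1)}(t)|$ exceeds $Cx$ with probability at most $CG(x)$;*

(iii) *$P(\max_tf(t)\ge ch)\ge c\pi$.*

PROOF. Assume $h>0$. Let $\rho$ be the power of 2 with $\rho\le\sqrt{N/\log N}<2\rho$. Put $\Lambda=\{1,\dots,N\}^k$ and

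$$d_r=Q(u_r),\qquad\Sigma_R=\sum_{r\le R}d_r=T(R,u_R),\qquad J=\sum_{s\ge0}Q(2^su_\rho),\qquad\Theta=\Sigma_\rho+\rho J .$$

*Step 1: a construction of height $c\Theta$.* Let $W$ be binomial $(N,1/2)$, and let $a$ be the least integer with $P(W\ge a)\le u_1$. Since $u_1\ge N^{-k-1}$, Lemma 1.1 gives $a\le N/2+C\sqrt{N\log N}$. Hence

$$\frac{P(W=l-1)}{P(W=l)}=\frac{l}{N-l+1}\le e^{C/\rho},\qquad1\le l\le a+\rho .$$

Compare a point $l<a$ with each point of $[a,a+\rho)$ and average. This gives $P(W=l)\le C\rho^{-1}e^{C(a-l)/\rho}P(W\ge a)$, and therefore

$$P(W\ge a-r)\le e^{Cr/\rho}P(W\ge a),\qquad r\ge1.\tag{2.13}$$

Taking $r=1$ shows that $P(W\ge a)\ge cu_1$.

Let each $Y_l$ consist of independent fair bits indexed by $\Lambda$, and let $W_z$ be the sum of the $N$ bits with index $z$. Put

$$Z(t)=\min_{z\in\Lambda}\max(|t-z|,\,a-W_z).$$

Set $v_r=u_r$ for $r\le\rho$, and $v_r=2^{\lambda(s-1)}u_\rho$ for $s\rho<r\le(s+1)\rho$, $s\ge1$. If the integer $\lambda=\lambda(k)$ is large enough, (2.13) gives

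$$P(Z(t)\le r)\le(3r)^ke^{Cr/\rho}u_1\le Cv_r,\qquad r\ge1.\tag{2.14}$$

Define

$$f(t)=\sum_{r>Z(t)}Q(v_r)\mathbf 1\{v_r\le\sqrt{u_\rho}\}.$$

Only indices $r\le C\rho\log N\le N$ contribute. Together with (2.14), this gives (i). A unit step in $t$, or a replacement of $Y_1$, changes $Z(t)$ by at most 1. It thus changes $f(t)$ by at most $Q(v_{Z(t)\vee1})$, and (ii) follows from (2.2) and (2.14).

With probability at least $1-(1-cu_1)^{N^k}\ge c\pi$, some $z$ has $W_z\ge a$. For such $z$ we have $Z(z)=0$, and monotonicity of $Q$ gives

$$f(z)\ge\Sigma_\rho+\frac\rho\lambda\sum_{s\ge0:\,2^su_\rho\le\sqrt{u_\rho}}Q(2^su_\rho)\ge\frac{\Theta}{2\lambda}.$$

*Step 2: a construction of height $\min(Q(u_R/N),\Sigma_R)$, for any $R\le N$.* Let $Y_l$ take each value in $\Lambda$ with probability $u_1/N$, and be blank otherwise. Let $Z(t)$ now be the distance from $t$ to the set of nonblank $Y_l$, distances to the empty set being infinite. Put

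$$f(t)=\min\Big(Q(u_R/N),\sum_{Z(t)<r\le R}d_r\Big).$$

Since $P(Z(t)\le r)\le3^ku_r$ for $r\ge1$, property (i) and the bound for steps in $t$ follow as before. Replacing $Y_1$ changes $f(t)$ by at most $Q(u_R/N)$. It does so only if $Y_1$ or $Y_1'$ is within distance $R$ of $t$, which has probability at most $Cu_R/N$. By (2.2), (ii) holds. The stated height is reached whenever some $Y_l$ is nonblank, and this has probability at least $\pi/2$.

*Step 3: the remaining case.* Let $\eta=\eta(k)<1/32$ be small. By Step 1 we may assume $\Theta<\eta h$. Let $R$ be the largest integer at most $N$ with $\Sigma_R<h/2$, and put $q=u_R$ and $L=\log(1/q)$. Then $R\ge\rho$ and $H(N,q)>h/2$.

Moreover, $\Sigma_R\ge h/6$. If $R<N$, this holds because $\Sigma_R\ge\Sigma_{R+1}/2$. If $R=N$, each of the three terms of $H(N,\pi)$ is at most $\Sigma_N$. (The series in the third term has at most $2L$ nonzero members, and $2\sqrt{NL}\le N$.)

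Put $a_l=Q(ql/N)$. By Step 2 we may also assume $a_1<\eta h$. Define

$$\ell=Nu_\rho/q,\qquad\mu=1+\log(q/u_\rho),\qquad g=\Big(\frac1L\sum_{1\le l\le\ell}a_l^2\Big)^{1/2}.$$

Since $u_\rho\le N^{-1/2}$, we have $N\le8\rho^2(L+\mu)$. By monotonicity, $Q(u)\le2J/(1+\log(u/u_\rho))$ for $u\ge u_\rho$. Consequently,

$$\sqrt{\frac NL}\sum_{s\ge0}Q(2^sq)\le\sqrt{\frac NL}\,\min\Big(J,\frac{4LJ}\mu\Big)\le C\rho J .$$

Splitting the next sum at $\sqrt{N\ell}=Ne^{(1-\mu)/2}$, we also get

$$\frac1L\sum_{\ell<l\le N}a_l^2\le\frac{4J^2}{L}\sum_{\ell<l\le N}\frac1{(1+\log(l/\ell))^2}\le\frac{CJ^2N}{L\mu^2}\le C\rho^2J^2 .$$

Thus $h/2<H(N,q)\le g+C\eta h$. For small $\eta$ this gives $g\ge h/4$.

If $k\ge2$, then $Q(u_\rho v)\le d_r$ for $v\ge(r/\rho)^2$ and $r\le\rho$. Also $rd_r\le\Sigma_\rho$ for $r\le\rho$, and $\ell/\rho^2\le8(L+\mu)e^{1-\mu}\le16L$. Hence

$$Lg^2\le\ell\int_0^1\min(a_1,Q(u_\rho v))^2dv\le\frac{\ell}{\rho^2}\Big(a_1^2+3\sum_{r<\rho}rd_r^2\Big)\le64L\eta^2h^2,$$

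contradicting $g\ge h/4$. This proves the lemma for $k\ge2$.

*Step 4: a construction for the remaining case, with $k=1$.* We first build a switch which is on with probability of order $q$. We then choose the location of a peak, one binary digit at a time.

Now $\ell=N\rho/R$. For $1\le\theta\le R/\rho$, let $\xi[\theta]$ put mass $\theta/(2N)$ on each of $\pm a_l$, $l\le\ell$, counted with multiplicity, and the remaining mass on 0. Then $|\xi[\theta]|\le a_1\le g$, and (2.2) gives

$$P(|\xi[\theta]|>x)\le\theta G(x)/q.\tag{2.15}$$

Let $W[\theta]$ be a sum of $N$ independent copies of $\xi[\theta]$. Its variance is $\theta Lg^2$.

For $W=W[1]$ we have $Ee^{W/g}\le(1+L/N)^N\le e^L$. Hence $p_i=P(W>2Lg+3ig)\le q$ for $i\ge0$. Also $Ee^{10W/g}\ge(1+50L/N)^N\ge e^{25L}$, because $L\le2\log N$. If $p_{i+1}\le e^{-31}p_i$ for all $i$, then

$$Ee^{10W/g}\le e^{20L}\Big(1+\sum_{i\ge0}e^{30(i+1)}p_i\Big)\le Ce^{20L},$$

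which is impossible for small $\pi_0$. So there is $z$ with $0<p^*:=P(W>z)\le q$ and $P(W>z+3g)\ge e^{-31}p^*$.

Let $V_0$ be the maximum of $\lfloor q/p^*\rfloor$ independent copies of $\min(1,(W-z-2g)^+/g)$. Let $V_0'$ result from resampling the first summand of every copy. A copy can change only if its other $N-1$ summands add up to more than $z+g$. This event has probability at most $p^*$ and is independent of the old and new first summands. With (2.15) we obtain

$$P(V_0>0)\le q,\qquad P(V_0=1)\ge cq,\qquad P(g|V_0-V_0'|>2x)\le2G(x).\tag{2.16}$$

Let $r_0$ be the power of 2 in $(R/2,R]$. Put $r_s=2^{-s}r_0$, and define $m$ by $r_m=\rho$. Since

$$h/6\le\Sigma_R\le2\Sigma_{r_0}\le2\Sigma_\rho+2\sum_{s=1}^mr_sd_{r_s},$$

we can choose $h_s\in[0,r_sd_{r_s}]$ with $\sum_{s=1}^mh_s=h/20\le g$.

Take $W_1,\dots,W_m$ independent of each other and of $V_0$, with $W_s$ a copy of $W[2^{s/2}]$. Put $V_s=\min(1,2^{-s/8}|W_s|/g)$. Starting from $I_0=\{1,\dots,r_0\}$, let $I_s$ be the left half of $I_{s-1}$ if $W_s<0$, the right half if $W_s>0$, and empty if $W_s=0$. Define

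$$\psi_s(t)=\min\big(1,(2-\operatorname{dist}(t,I_s)/r_s)^+\big),\qquad f_0(t)=\sum_{s=1}^mh_s\psi_s(t)\min(V_0,\dots,V_s).$$

This is symmetric in $Y_1,\dots,Y_N$, where $Y_l$ lists the $l$th summands of all the sums used.

Fix $t$. The events $E_s=\{V_0>0,\ \operatorname{dist}(t,I_s)\le2r_s\}$ decrease in $s$. At most five possible values of $I_s$ are that close to $t$, and each has probability at most $2^{-s}$. Hence

$$P(E_s)\le5\cdot2^{-s}q\le10u_{r_s}.\tag{2.17}$$

If $\psi_s(t+1)\ne\psi_s(t)$, then both $t$ and $t+1$ are within $2r_s$ of $I_s$, so that $\psi_j=1$ at both points for all $j<s$. Thus at most one term of $f_0$ changes between $t$ and $t+1$. If it is the $s$th, then $E_s$ occurs and the change is at most $d_{r_s}$. By (2.2) and (2.17), $P(|f_0(t+1)-f_0(t)|>x)\le10G(x)$.

To replace $Y_1$, substitute the resampled versions of $V_0,W_1,\dots,W_m$ one after another. The first substitution changes $f_0(t)$ by at most $g|V_0-V_0'|$. As a function of $W_s$, $f_0(t)$ is Lipschitz with constant $2^{-s/8}$. Indeed, this holds on each open half-line, and the terms of index at least $s$ tend to their value 0 as $W_s\to0$.

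The function is constant in $W_s$ unless $E_{s-1}$ occurs for the variables already substituted. That event is independent of the old and new $W_s$. By (2.15) and (2.17), substituting for $W_s$ therefore changes $f_0(t)$ by more than $2\cdot2^{-s/8}x$ with probability at most $20\cdot2^{-s/2}G(x)$. Summing over $s$ and using (2.16) proves (ii) for $f_0$.

Lemma 1.2 gives $P(V_s<1)\le C2^{-s/8}L^{-1/2}$ for $s\ge1$, and these bounds sum to at most $1/2$ for small $\pi_0$. So with probability at least $cq$ we have $V_0=\dots=V_m=1$, and then $f_0=h/20$ on the nonempty set $I_m$.

Finally, $f_0$ vanishes outside $(-r_0,2r_0)$. Let $f$ be the sum of $N/r_0$ independent copies of $f_0$, shifted by consecutive multiples of $4r_0$. Each pair $t,t+1$ involves at most one copy, and $\pi\le qN/r_0\le2\pi$. Hence (i)–(iii) hold. □

We can now characterize the tail bounds that force the strong law.

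**THEOREM 2.4.** *Let $k\ge1$, and let the variables $D_N\ge0$ and the constants $b_N>0$ be arbitrary. Consider the following condition.*

(C) *For all large $N$ there are an integer $R_N\in[1,N]$ and a number $q_N\in[N^{-k-1},1)$ such that*

$$\sum_N(N/R_N)^kq_N<\infty\qquad\text{and}\qquad T_N(R_N,q_N)+H_N(N,q_N)=o(b_N).$$

(a) *If* (C) *holds, then for all symmetric statistics satisfying* (2.1) *and every $\delta\in(0,1/k]$,*

$$\max\{|S_{\mathbf n}-m_{\mathbf n}|:N\le n<2N,\ \min_in_i\ge\delta n\}=o(b_N),\qquad P\text{-a.s.}$$

*One may replace $m_{\mathbf n}$ by $E[S_{\mathbf n}]$ if the variables $S_{\mathbf n}/b_N$, $N\le n<2N$, are uniformly bounded. One may also do so if the $S_{\mathbf n}$ are integrable and $N\int_0^{1/N}Q_N=o(b_N)$.*

(b) *If* (C) *fails, let $\tau_1,\dots,\tau_k>0$ have sum 1. Then there are symmetric statistics of uniform observations on $[0,1]$ satisfying* (2.1)*, and an admissible sequence with these limiting proportions, such that along the sequence, with $N\le n<2N$,*

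$$0\le S_{\mathbf n}\le b_N,\qquad P(S_{\mathbf n}\ne0)\to0,\qquad\limsup S_{\mathbf n}/b_N>0\quad P\text{-a.s.}$$

In particular, among statistics with $S_{\mathbf n}/n$ bounded, (2.1) guarantees that convergence of $E[S_{\mathbf n}]/n$ along an admissible sequence implies almost sure convergence if and only if (C) holds with $b_N=N$.

PROOF. (a) Let $N$ be large, and abbreviate $R=R_N$, $q=q_N$, $T=T_N(R,q)$ and $H=H_N(N,q)$. Note that $q_N\to0$.

Let $N\le n<2N$. A sample and its resampled version both arise by deleting one observation from the same enlarged sample. By symmetry and (2.1), Lemma 2.1 therefore applies to $F=S_{\mathbf n}/2$.

Use the coordinates $t=(n,n_2,\dots,n_k)$. Let $M$ be the largest power of 2 not exceeding $\min(R,\delta N/k)$, and partition the slab $N\le n<2N$ into dyadic cubes of side $M$. At most $C\delta^{-k}(N/R)^k$ of these cubes meet $\{\min_in_i\ge\delta n\}$, and all their points correspond to positive sample sizes.

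Neighbors in such a cube have the form $\mathbf n,\mathbf n+e_1$ or $\mathbf n,\mathbf n+e_i-e_1$. In the second case we pass through $\mathbf n+e_i$ and use (2.1) twice. So Lemma 2.2 applies to $S_{\mathbf n}/2$ on the cube.

Fix a point $\mathbf a$ of the cube. By the two lemmas, with probability at least $1-Cq>1/2$, all $\mathbf n$ in the cube satisfy $|S_{\mathbf n}-m_{\mathbf a}|\le C(T+H)$. This also forces $|m_{\mathbf n}-m_{\mathbf a}|\le C(T+H)$. Consequently, the maximum in (a) exceeds $C(T+H)$ with probability at most $C\delta^{-k}(N/R)^kq$. The Borel–Cantelli lemma gives the first assertion. The statements about expectations follow from (2.3) and (2.4), respectively.

(b) Let $C_0\ge1$ and $c_0$ be the constants of Lemma 2.3, and take $\pi_0$ to be a power of $1/2$. Fix a power of two $K\ge8kC_0/\min_i\tau_i$, and put $C_1=2KC_0$. We work with the tails $G_N/C_1$, whose quantile functions are $Q_N(C_1u)$. Condition (C) fails for them too, since otherwise $(R_N,C_1q_N)$ would satisfy (C) for $G_N$. Let $h_N(\pi)$ be the quantity (2.12) for $G_N/C_1$.

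Let $p_N(\varepsilon)$ be the least $\pi\in\{1/N,2/N,4/N,\dots,\pi_0\}$ with $h_N(\pi)\le\varepsilon b_N$, or $2\pi_0$ if there is none. Suppose that $\sum_Np_N(\varepsilon)<\infty$ for every $\varepsilon>0$. Then $\sum_Np_N(\varepsilon_N)<\infty$ for some $\varepsilon_N\to0$, and the minimizers in (2.12) would give (C). Hence $\sum_Np_N(\varepsilon)=\infty$ for some $\varepsilon>0$.

Multiply the numbers $p_N(\varepsilon)/2$ by powers of $1/2$ which tend to zero so slowly that the sum still diverges. Discard the terms below $1/N$, whose sum is finite. We obtain a set $\mathcal N$ of large $N$ and numbers $\pi_N\in[1/N,\pi_0]$ with

$$\pi_N\to0,\qquad\sum_{N\in\mathcal N}\pi_N=\infty,\qquad h_N(\pi_N)>\varepsilon b_N .$$

For $N\in\mathcal N$ let $f_N$ be given by Lemma 2.3.

Choose $\eta_N\to0$ with $\sum_{\mathcal N}\eta_N^k\pi_N=\infty$. The cube $|t|\le C_0N$ is covered by $O(\eta_N^{-k})$ sets of the form $\{t_0+Kv:v\in\mathbf Z^k,\ |v|\le\eta_NN\}$ with $|t_0|\le C_0N$. By (iii), there are thus points $t_N$ with $|t_N|\le C_0N$ and

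$$\sum_{N\in\mathcal N}P\Big(\max_{|v|\le\eta_NN}f_N(t_N+Kv)\ge c_0\varepsilon b_N\Big)=\infty.\tag{2.18}$$

Let $\mathbf c_N$ have coordinates $\lfloor3N\tau_i/2\rfloor$, and put $A_N=\{\mathbf n:|\mathbf n-\mathbf c_N|\le2C_0N/K+1\}$. For large $N$, every $\mathbf n\in A_N$ satisfies $N\le n<2N$ and $\min_in_i\ge N/K$.

From each uniform variable $X_j^{(1)}$ extract, for every $N\in\mathcal N$, a uniform label and a batch of $K$ copies of the variable $Y_1$ belonging to $f_N$, all mutually independent. For $\mathbf n\in A_N$, select the $N/K$ observations among $X_1^{(1)},\dots,X_{n_1}^{(1)}$ with the smallest labels, breaking ties by the value of the observation. Let $Y(n_1)$ consist of their batches. Define

$$S_{\mathbf n}=\min\big\{b_N,\ C_1^{-1}f_N\big(t_N+K(\mathbf n-\mathbf c_N);Y(n_1)\big)\big\},\qquad\mathbf n\in A_N,$$

and $S_{\mathbf n}=0$ outside these sets. These statistics are symmetric, and $P(S_{\mathbf n}\ne0)\to0$ by (i).

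An increment which is not identically zero has both endpoints in one $A_N$. Given the labels, $Y(n_1)$ is an i.i.d. sample, and adding an observation replaces at most one batch by an independent one. The change in $f_N$ thus consists of $K$ unit steps in $t$ and at most $K$ single replacements. By (ii),

$$P(|S_{\mathbf n+e_i}-S_{\mathbf n}|>x)\le2KC_0G_N(x)/C_1=G_N(x).$$

It remains to find large values. The subsample $Y(n_1)$ changes with $n_1$, so (2.18) cannot be used as it stands. We use the following additional property of the three constructions in Lemma 2.3. In each of them there are events $\mathcal E_z$, indexed by a set $\Lambda'$ of $N^k$ points $z$ with $|z|\le C_0N$, such that

$$\mathcal E_z\subset\{f_N(z)\ge c_0\varepsilon b_N\},\qquad c\pi_NN^{-k}\le P(\mathcal E_z)\le C\pi_NN^{-k}.\tag{2.19}$$

In Step 1 take $\mathcal E_z=\{W_z\ge a\}$, and in Step 2 take $\mathcal E_z=\{Y_l=z\text{ for some }l\}$. In Step 4 take the event that, in the copy whose shifted interval $I_0$ contains $z$, all $V_s$ equal 1 and $z\in I_m$. In this last case the index set is reduced to one point $z$ from each of the $N/\rho$ possible intervals $I_m$, and (2.19) holds with $\pi_N\rho/N$ in place of $\pi_NN^{-k}$.

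By the same covering argument, choose $t_N$ so that the set $\mathcal Z$ of indices $z=t_N+Kv$ with $|v|\le\eta_NN$ has $\sum_{z\in\mathcal Z}P(\mathcal E_z)\ge c'\eta_N^k\pi_N$, where $c'>0$ may depend on $K$. For $z=t_N+Kv\in\mathcal Z$, let $\mathcal E_z^*$ be the event $\mathcal E_z$ evaluated on the subsample belonging to $\mathbf n=\mathbf c_N+v$. We condition on the labels and claim that

$$P\Big(\bigcup_{z\in\mathcal Z}\mathcal E_z^*\Big)\ge c\sum_{z\in\mathcal Z}P(\mathcal E_z).\tag{2.20}$$

In Step 1 the $\mathcal E_z^*$ depend on different bits and are independent. In Step 2 two such events require two different variables $Y$, so their intersection has probability at most $(\pi_NN^{-k})^2$. In both cases (2.20) follows from Bonferroni's inequality, since $\pi_N\to0$.

In Step 4 the digits $W_s$ could change with the subsample and so move the peak. To control this, use the following version of that construction. Give every dyadic subinterval $I$ of $I_0$ of length $r_{s-1}$ its own independent copy $W_I$ of $W[2^{s/2}]$, and let $W_s$ be $W_{I_{s-1}}$. This is needed only if $k=1$, and it is treated in the paragraphs following (2.21), where a direct argument replaces (2.20).

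Suppose first that the $N\in\mathcal N$ served by Steps 1 and 2 carry a divergent part of $\sum\pi_N$, as is always the case for $k\ge2$. Restrict $\mathcal N$ to them before choosing $\eta_N$. The unions in (2.20) are independent for different $N$, and their probabilities have a divergent sum. List the points $\mathbf c_N+v$, $|v|\le\eta_NN$, in order of increasing $N$. This is an admissible sequence with proportions $\tau_i$, and the Borel–Cantelli lemma gives along it

$$\limsup S_{\mathbf n}/b_N\ge\min(1,c_0\varepsilon/C_1)\qquad P\text{-a.s.}\tag{2.21}$$

Otherwise $k=1$, and we restrict $\mathcal N$ to the $N$ served by Step 4. The version with separate sums $W_I$ can in fact be avoided: we keep Step 4 exactly as stated and follow the moving peak. Take $t_N=0$, so that $S_n$ is a truncated multiple of $f_N(t;Y(n))$ with $t=K(n-\mathbf c_N)$. Consider one copy $f_0$ and, given the labels, write $W_s(t)$ and $V_s(t)$ for its variables evaluated on the subsample belonging to $t\in K\mathbf Z$.

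Choose one point of $K\mathbf Z$ in each of the $2^m$ possible intervals $I_m$; this is possible since $\rho\ge K$ for large $N$. Let $\zeta$ count the chosen points $z$ such that, on the subsample belonging to $z$, we have $z\in I_m$ and $V_1=\dots=V_m=1$. By symmetry of the signs and Step 4, $E\zeta\ge1/2$.

Let $z\ne z'$ be chosen points whose binary digits first differ at level $j$. Then $|z-z'|\le2r_j$, so their subsamples differ in at most $2r_j$ of the $N$ variables. Hence $W_s(z)-W_s(z')$ has variance at most $(4r_j/N)\operatorname{Var}W_s\le4\cdot2^{-j}\operatorname{Var}W_s$. By Chebyshev's inequality and Lemma 1.2, both used at the level $2^{-j/4}\sqrt{\operatorname{Var}W_s}$, the probability that $W_s(z)$ and $W_s(z')$ have opposite signs is at most $C2^{-j/4}$ for $s\ge j$.

We need the same estimate in terms of the actual distance. If $|z-z'|\le2r_i$ with $j\le i\le m$, it gives the bound

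$$\epsilon_{s,i}=C2^{-\min(s,i)/4}\tag{2.22}$$

for the probability of opposite signs at level $s$. Moreover, that probability is at most $1/2$, because the two sums are conditionally i.i.d. given their common summands.

Fix $z$, and group the points $z'$ by the largest $i\le m$ with $|z-z'|\le2r_i$. Within a group the probabilities of opposite signs may vary with $z'$, and we bound them uniformly as follows. For a level $s$, let $P_s(z,z')$ be twice the probability that $W_s(z)$ and $W_s(z')$ have the signs prescribed by the digits of $z$ and $z'$. By independence of the levels, the probability that both points are counted in $\zeta$ is at most $2^{-m}\prod_sP_s(z,z')$.

As $z'$ moves away from $z$ on either side, the set of variables common to the two subsamples can only shrink. The probability that both signs are positive is $E[P(W_s>0\mid\text{common summands})^2]$, so it decreases. Denote twice this probability by $\omega_s(z')$. By symmetry, $P_s(z,z')=\omega_s(z')$ if the $s$th digits agree, and $P_s(z,z')\le1-\omega_s(z')$ if they differ.

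On a dyadic interval $I$ of length $r_{s-1}$ not containing $z$, the factor $\omega_s$ is thus monotone, but it need not be constant. To remove this dependence we arrange that the number of common variables is controlled. Let $\omega_s$ be regarded as a function of the number $N-l$ of common variables. By the Hoeffding decomposition of $\mathbf 1\{W_s>0\}$ it is convex and decreasing in $l$. Convexity and $0\le\omega_s\le1$ give

$$|\omega_s(l)-\omega_s(l')|\le|l-l'|/\min(l,l').\tag{2.23}$$

We now specify the labels. Each new observation displaces one of the originally selected observations with conditional probability bounded below by a constant $c''=c''(K)>0$, as long as half of them remain. Reversing time gives the same statement for deletions. By Lemma 1.1 and a union bound, the following therefore holds with probability tending to 1: for all $z,z'$ at distance at least $\rho$, the number $l$ of variables not in common satisfies $l\ge c''|z-z'|$, after decreasing $c''$ if necessary. We condition on such labels.

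The points $z'$ of group $i<m$ lie in at most six dyadic intervals of length $r_i$ not containing $z$, and have $l\ge c''r_i$. On a dyadic subinterval of length $r_{s-1}$, $s>i$, the value of $l$ varies by at most $r_{s-1}$. So by (2.23), $\omega_s$ varies among these points by at most $2^{i-s+1}/c''$. Sum $\prod_{s>i}P_s(z,z')$ over the digits of $z'$, from the last digit back to level $i+1$. For each of the six intervals the result is at most

$$\prod_{s>i}\big(1+2^{i-s+1}/c''\big)=O(1).$$

Group $m$ has at most five points, so the same bound holds there. For such an interval, let $j\le i$ be the first level at which its digits differ from those of $z$. By (2.22), $P_j(z,z')\le C2^{-j/4}$. This situation requires $z$ to lie within $2r_i$ of the midpoint of a dyadic interval of length $r_{j-1}$, which holds for a fraction at most $C2^{j-i}$ of the chosen points. Averaging over $z$, we get

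$$E[\zeta(\zeta-1)]=O\Big(\sum_{j\ge1}\sum_{i\ge j}2^{-j/4}2^{j-i}\Big)=O(1),$$

with a constant depending only on $K$. Hence $P(\zeta>0)\ge(E\zeta)^2/E[\zeta^2]$ is bounded below.

Given the labels, the switch $V_0(\cdot)$ is independent of all the $W_s(\cdot)$, $s\ge1$. At the first point counted in $\zeta$ it therefore equals 1 with conditional probability at least $cq$, and then $f_0=h/20$ there. The $N/r_0$ copies are conditionally independent. So with probability at least a constant multiple of $\pi_N$, some $n\in A_N$ has $S_n\ge\min(1,\varepsilon/(20C_1))\,b_N$. These events are independent for different $N$, and the Borel–Cantelli lemma completes the proof, with the sequence $n=1,2,\dots$. □

## 3. Applications.

We now take $b_N=N$. Say that *the strong law holds for $(D_N)$* if, for all integrable symmetric statistics satisfying (2.1), $(S_{\mathbf n}-E[S_{\mathbf n}])/n\to0$ a.s. along every admissible sequence. By Theorem 2.4, (C) is necessary for this, and (C) together with $\int_0^{1/N}Q_N\to0$ is sufficient. Constants may now depend on the given distributions and exponents.

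Put $\rho=\lceil\sqrt{N/\log N}\rceil$. If (C) holds and $\pi_N=(N/R_N)^kq_N$, then

$$\sum_N\pi_N<\infty,\qquad\sum_{r\le\rho}Q_N\big(\pi_N(r/N)^k\big)=o(N).\tag{3.1}$$

Indeed, the terms with $r\le R_N$ occur in $T_N$. The others add up to at most $\rho Q_N(q_N)\le CH_N$, since $\log(1/q_N)\le(k+1)\log N$.

### 3.1. *Bounded increments.*

If $D_N=d_N>0$ is deterministic, the strong law holds if and only if $d_N=o(\sqrt{N/\log N})$.

For sufficiency take $R_N=1$ and $q_N=N^{-k-1}$. This recovers the consequence of McDiarmid's inequality, and with it Theorem 2.3 of Henze and Voigt (1992).

Conversely, (C) gives $R_Nd_N=o(N)$ and $d_N^2\log(1/q_N)=o(N)$. Eventually $1/q_N\ge N/R_N\ge d_N$. Hence $d_N^2\log^+d_N=o(N)$, which is the stated condition.

### 3.2. *A common tail bound.*

**THEOREM 3.1.** *Let $k\ge2$ and $D_N=D$, and put $A(x)=\int_x^\infty G(y)^{1/k}dy$. The strong law holds if and only if*

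$$\int_1^\infty A(x)^k\,\frac{dx}x<\infty.\tag{3.2}$$

PROOF. Assume (3.2). Since $xG(2x)^{1/k}\le A(1)$ for $x\ge1$, we have $Q(u)\le Cu^{-1/k}\le Cu^{-1/2}$ on $(0,1)$. In particular, $Q$ is integrable.

Let $\delta=1/(4k)$. Then $\sum_NA(N^\delta)^k<\infty$, so there are summable $\pi_N\ge N^{-1/4}$ with $A(N^\delta)^k=o(\pi_N)$. Take $R_N=\lceil N^{1-2\delta}\rceil$ and $q_N=\pi_N(R_N/N)^k\ge N^{-3/4}$. By (2.11),

$$T(R_N,q_N)\le R_NN^\delta+N\pi_N^{-1/k}A(N^\delta)=o(N).$$

Also $H(N,q_N)\le C(N\log N/q_N)^{1/2}=o(N)$. Thus (C) holds.

Conversely, assume (3.1), and let $N$ be so large that the second sum there is at most $N$. Its last term is then at most $N/\rho\le N^{2/3}$. Hence $y(x)=N(G(x)/\pi_N)^{1/k}\le\rho$ for $x\ge N^{2/3}$. Now (2.11) gives $\int_{N^{2/3}}^N(y(x)-1)\,dx\le N$, so that

$$\int_{N^{2/3}}^NG^{1/k}\le2\pi_N^{1/k}.$$

It follows that $B(x)=\int_{x^{3/4}}^xG^{1/k}$ belongs to $L^k((1,\infty),dx/x)$. We have $A(x)=\sum_{i\ge1}B(x^{(4/3)^i})$ for $x>1$, and the $i$th term has norm $(3/4)^{i/k}\|B\|$. This proves (3.2). □

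REMARK. By Hardy's inequality in the variable $\log x$, (3.2) follows from $E[D^k(\log^+D)^k]<\infty$. If $G(x)\sim x^{-k}(\log x)^{-\theta}$, then (3.2) holds exactly when $\theta>k+1$. So the power of the logarithm in this moment condition cannot be lowered.

For $k=1$ no power of the logarithm suffices. Let $G(x)\sim x^{-1}(\log x)^{-\theta}$ with $\theta>0$, and suppose that (C) holds. With $x=N/R_N$, the inequalities $Q(q_N/N)\le N$ and $R_NQ(q_N)\le N$ give $\pi_N\ge xNG(N)$ and $\pi_N\ge xG(x)$. The first forces $x\le C(\log N)^\theta$. The second then gives $\pi_N\ge c(\log\log N)^{-\theta}$, which is not summable.

### 3.3. *Growing unbounded increments.*

**THEOREM 3.2.** *Let $D_N=N^\gamma D$, where $0<\gamma<1/2$ if $k\ge2$ and $1/4<\gamma<1/2$ if $k=1$. Put $p=k/(1-2\gamma)$ and $\Phi(x)=x^p(\log(e+x))^{-(p-k)/2}$. The strong law holds if and only if $E[\Phi(D)]<\infty$.*

PROOF. Put $x_N=N^{1-\gamma}/\rho$. Then $x_{2N}/x_N\to2^{1/2-\gamma}>1$, and $\Phi(x_N)$ has the exact order $(N/\rho)^k$. So $E[\Phi(D)]<\infty$ is equivalent to $\sum_N(N/\rho)^kG(x_N)<\infty$.

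If (3.1) holds, then eventually $Q(\pi_N(\rho/N)^k)\le x_N$, that is, $(N/\rho)^kG(x_N)\le\pi_N$. This proves necessity.

For sufficiency, note that $p>\max(k,2)$, and choose $\max(k,2)<\beta<p<\beta'$. Let

$$M_N=E\big[\min\{(D/x_N)^\beta,(D/x_N)^{\beta'}\}\big].$$

Summing geometric series over $x_N\le D$ and over $x_N>D$ gives

$$\sum_N\Phi(x_N)M_N\le C(1+E[\Phi(D)])<\infty.$$

Hence there are $q_N\ge N^{-k-1}$ with $M_N=o(q_N)$ and $\sum_N(N/\rho)^kq_N<\infty$. By Markov's inequality, uniformly in $v>0$,

$$Q_N(vq_N)\le o(N/\rho)\,\max(v^{-1/\beta},v^{-1/\beta'}).$$

Take $R_N=\rho$. We have

$$\sum_{r\le\rho}(\rho/r)^{k/\beta}=O(\rho),\quad N^{1/\beta}=O(\rho),\quad\sum_{l\le N}(N/l)^{2/\beta}=O(N),\quad\sum_{s\ge0}2^{-s/\beta'}<\infty,$$

and eventually $\log(1/q_N)\ge\log(N/\rho)\ge c\log N$. Therefore $T_N+H_N=o(N)$. Finally, $E[D^2]<\infty$ gives $\int_0^{1/N}Q_N\le CN^{\gamma-1/2}\to0$. □
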